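# The Threshold for Efficient Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), the learner sees a set of candidate labels in place of the true label. Polynomially many examples suffice for linear classifiers if no wrong label is a candidate too often. Efficient methods, however, rely on a known *generation model* for the candidate sets. We determine when this knowledge can be dropped in the standard instance-dependent flipping model. There, each label that can be confused with the true one becomes a candidate independently, with an unknown probability at most $\gamma$. For every constant $\gamma\in(0,1)$ and every undirected confusion graph, the answer depends only on the *clique number* $\omega$ of the graph. If $\omega=O(\log d)$, where $d$ is the dimension, every efficient supervised learner yields an efficient PLL method. Otherwise, no efficient statistical query algorithm learns even linear classifiers to constant accuracy. The lower bound persists for Gaussian instances and a known generation model arbitrarily close to the uniform model of Feng et al. Under a lattice assumption, we also give a known generation model with vanishing ambiguity degree on which all polynomial-time algorithms fail.

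## 1 Introduction

Annotators can often narrow a label down without identifying it. PLL [1, 2] asks for an accurate classifier from such annotations.

Its theory has followed two lines. The first assumes only a small *ambiguity degree*: each wrong label is a candidate with probability at most $\gamma<1$. Liu and Dietterich [2] showed that few examples then suffice, but their empirical risk minimizer is not known to be efficiently computable. The second line, developed by Feng et al. [3], specifies how candidate sets are generated and derives consistent objectives from that model. Later work allowed the model to depend on the class [5] or the instance [6].

Feng et al. wanted to know on which datasets PLL works and on which it fails. They proposed to decide this by measuring how closely the data match their uniform model. Under a small ambiguity degree the data contain enough information, so a failure shared by all methods must be computational. We locate where such failure begins.

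- **A consistent method.** We reduce PLL to supervised learning by keeping the examples whose true label is determined by the confusion graph. For every instance, this happens with probability $e^{-O(\omega)}$, however large the candidate sets are. The reduction works with any base learner and never uses the flipping probabilities.
- **A matching threshold.** Once $\gamma\omega$ exceeds a constant multiple of $\log d$, statistical query (SQ) algorithms for linear classifiers have complexity $\exp(\Omega(\sqrt{\gamma\omega\log d}))$, for $\gamma\omega$ up to $d$. For constant $\gamma$, the reduction is therefore polynomial whenever any SQ method is. With no restriction on confusions among the $k$ classes, the threshold is $\gamma k=\Theta(\log d)$, even if $\gamma\to0$.
- **Closeness to the uniform model is not enough.** The uniform model is tractable for every $k$. For $k\gg\log d$, there are known models arbitrarily close to it under which efficient SQ algorithms do no better than guessing.
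- **Knowing the model is not enough.** Under the continuous learning with errors assumption, one explicit model with ambiguity degree at most $k^{-1+\epsilon}$ limits every polynomial-time learner to accuracy $k^{-1+\epsilon}$.

## 2 Formulations

This section fixes notation and reviews earlier results. All logarithms are natural.

**Learning with Ordinary Labels.** An instance $\boldsymbol x\in\mathbb R^d$ is drawn from an unknown distribution and has a true label $y=y(\boldsymbol x)\in[k]$. The *accuracy* of a classifier $h$ is $\Pr[h(\boldsymbol x)=y(\boldsymbol x)]$. A problem is *linear* if
$$y(\boldsymbol x)=\arg\max_{j\in[k]}\langle \boldsymbol w_j,\boldsymbol x\rangle$$
and the maximizer is almost surely unique. Given ordinary labels, linear programming learns such problems in polynomial time, in the usual bit model. A learner may output any classifier.

**Learning with Partial Labels.** The learner sees pairs $(\boldsymbol x,Y)$ with $y(\boldsymbol x)\in Y\subseteq[k]$. The ambiguity degree [1] is
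$$\sup_{\boldsymbol x,\ j\ne y(\boldsymbol x)}\Pr[j\in Y\mid \boldsymbol x].$$
If it is at most $\gamma<1$, then $\mathrm{poly}(d,k,1/\epsilon,1/(1-\gamma))$ examples suffice to learn linear problems to error $\epsilon$ [2]. All our lower bounds lie in this statistically easy regime.

A generation model is *instance-independent* if the law of $Y$ depends on $\boldsymbol x$ only through $y$. In the *uniform model* [3], $Y$ is uniform over the proper subsets of $[k]$ that contain $y$. Every wrong label then appears with the same probability $c_k<1/2$. Hence $(\mathbb I[j\in Y]-c_k)/(1-c_k)$ is an unbiased estimator of $\mathbb I[y=j]$, and any bounded statistic of ordinary examples can be estimated efficiently. Fotakis et al. [8] give such a simulation for a general class of information-preserving models.

**Learning with Statistical Queries.** An SQ algorithm [9] adaptively chooses functions $\phi(\boldsymbol x,Y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$, the *tolerance*. We call it *$T$-bounded* if it makes at most $T$ queries of tolerance $1/T$. It may be randomized and may use unlimited computation.

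The model covers training any network with any loss through bounded average gradients that are known to limited precision. It does not cover exact arithmetic on individual examples. With ordinary labels, linear problems have efficient SQ algorithms [10].

The closest earlier result is due to Diakonikolas, Iakovidis, Kane and Zarifis [11, Theorem E.2]. They prove a $d^{\Omega(k)}$ SQ lower bound for reaching error $1/(2k)$ from complementary labels. Their candidate sets have size $k-1$, so their ambiguity degree tends to one. Diakonikolas, Ma, Ren and Tzamos [12] prove SQ hardness for label-noise matrices in which one row is a mixture of the others. This cannot happen in PLL with $\gamma<1$. Neither result treats independent flipping. We use the hidden-subspace method of [13], with a hidden plane as in [11].

## 3 Data Generation Model

### 3.1 Partially Labeled Data Distribution

Let $G$ be an undirected graph on $[k]$, called the *confusion graph*. Write $\omega$ for its clique number and $\Delta$ for its maximum degree.

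**Definition 1.** A *$(G,\gamma)$-flipping process* has the form
$$p(Y\mid\boldsymbol x)=\mathbb I[y\in Y]\prod_{j\in Y\setminus\{y\}}q_j(\boldsymbol x)\prod_{j\notin Y}\bigl(1-q_j(\boldsymbol x)\bigr),\qquad y=y(\boldsymbol x).\tag{1}$$
Here $0\le q_j(\boldsymbol x)\le\gamma$, and $q_j(\boldsymbol x)=0$ unless $j$ is adjacent to $y$.

The learner knows $G$ and $\gamma$. The measurable functions $q_j$ are unknown and otherwise arbitrary.

### 3.2 Motivation

Eq. (1) describes an annotator who considers each plausible wrong label separately and sometimes fails to rule it out. The complete graph expresses no prior knowledge about confusions.

With the complete graph and $q_j\equiv1/2$, Eq. (1) is the uniform model, apart from the event $Y=[k]$ of probability $2^{1-k}$. It also covers flipping at a constant rate [4], at class-dependent rates [5], and at instance-dependent rates [6]. Flipping within superclasses [7] corresponds to a disjoint union of cliques.

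## 4 Consistent Method

Call $j\in Y$ a *center* of $Y$ if it is adjacent in $G$ to every other member of $Y$. The true label is always a center. A set with only one center therefore reveals its true label.

> **Algorithm 1: Unique-Center Method**
>
> **Input:** graph $G$, supervised learner $\mathcal A$, examples $(\boldsymbol x_i,Y_i)$.
> 1. Compute the centers of each $Y_i$.
> 2. Keep the examples with exactly one center, and label each by that center.
> 3. Run $\mathcal A$ on the kept examples.
>
> **Output:** the classifier returned by $\mathcal A$.

The centers form a clique, so there are at most $\omega$ of them. The next lemma shows more: there is often exactly one.

**Lemma 1.** For every $(G,\gamma)$-flipping process and every $\boldsymbol x$, the set $Y$ has a unique center with conditional probability at least
$$\beta:=\max\Bigl\{\bigl((1-\gamma)e^{-2}\bigr)^{\omega-1},\ (1-\gamma)^{\Delta}\Bigr\}.$$

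Appendix A.1 contains the proof. The first bound depends neither on $k$ nor on the size of $Y$.

**Theorem 1.** Suppose that $\mathcal A$ learns a class under every instance distribution from $m(\epsilon,\delta)$ ordinary examples. Under every $(G,\gamma)$-flipping process, Algorithm 1 learns that class to error $\epsilon$, with probability at least $1-\delta$, from
$$\bigl\lceil 8\beta^{-1}\bigl(m(\beta\epsilon,\delta/2)+\log(2/\delta)\bigr)\bigr\rceil$$
examples. If $\mathcal A$ is an SQ algorithm, each of its queries of tolerance $\tau\le1$ can be answered by two PLL queries of tolerance $\beta\tau/4$.

See Appendix A.2 for the proof.

## 5 Lower Bounds

Algorithm 1 discards every example that remains ambiguous. We now show that, beyond the logarithmic threshold, those examples do not make the problem tractable.

### 5.1 Independent Flipping

We place the labels of a clique around a circle in a hidden plane. We want the instances that receive any given candidate set to have Gaussian low-order moments. Random sets are unevenly spread around the circle, so the flipping probabilities must compensate. They must do so for almost all sets at once, with superpolynomially small error, while the flips stay independent given the instance. The following lemma achieves this and is the main technical step.

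Let $P_0$ be the law of a set $Z\subseteq\mathbb Z_n$ that contains each element independently with probability $p$. Norms of functions of $(y,Z)$ refer to the reference law in which $y$ is uniform and independent of $Z\sim P_0$. Let $\Pi$ be the orthogonal projection, in the variable $y$, onto the frequencies $|j|\le D$.

**Lemma 2.** There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le p\le1/2$. Let $n,D,J$ be positive integers with $J\ge\log n$ and $DJ\le c_0p^4\eta^2n$. Then there are distributions $\nu_y$ on $\{\pm1\}^{\mathbb Z_n\setminus\{y\}}$ and a function $g(y,Z)$, vanishing for $y\notin Z$, such that
$$\|g\|_2\le \frac2p,\qquad \|\Pi g-1\|_2\le4^{-J},\qquad \Bigl\|g-\frac{\mathbb I[y\in Z]}p\Bigr\|_1\le\frac\eta8,\qquad \|\mu-g\|_1\le3\cdot4^{-J}.\tag{2}$$
Here $\mu$ is the density, relative to the reference law, of the following experiment. Draw $y$ uniformly and $\sigma\sim\nu_y$. Put $y$ in $Z$, and add each $j\neq y$ independently with probability $p+\eta\sigma_j$. The construction is invariant under cyclic shifts.

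Appendix B contains the proof.

**Theorem 2.** For every $a\ge1$ there are $c,C>0$ such that the following holds for all large $d$. Let $k\le d^a$ and $\gamma\in(0,1)$, and let $G$ satisfy $C\log d\le\gamma\omega\le d$. Put
$$T=\exp\bigl(c\sqrt{\gamma\omega\log d}\bigr).$$
Every $T$-bounded SQ algorithm has expected accuracy at most $2/\omega+1/T$ on some linear problem with a $(G,\gamma)$-flipping process.

The proof is in Appendix C.3. If $\gamma\omega>d$, the theorem applies to a subclique of size $\lfloor d/\gamma\rfloor$. Combining it with Theorem 1 gives our main result.

**Theorem 3 (Threshold).** Consider a sequence of pairs $(G,\gamma)$ indexed by $d$, with $k\le\mathrm{poly}(d)$ and $\gamma$ bounded away from one. Assume that $\gamma$ is a positive constant, or that $G$ is a disjoint union of cliques.

1. If $\gamma\omega=O(\log d)$, every class that is learnable in polynomial time from ordinary labels is learnable in polynomial time under all $(G,\gamma)$-flipping processes. The same holds for efficient SQ learning.
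2. Otherwise, every SQ algorithm with polynomially many queries of inverse polynomial tolerance has worst-case expected accuracy $o(1)$ on linear problems, along a sequence of dimensions.

*Proof.* If $\gamma$ is constant, the first bound of Lemma 1 gives $\beta\ge e^{-O(\gamma\omega)}$. For a union of cliques we have $\Delta=\omega-1$, and the second bound gives the same. Part 1 follows from Theorem 1. For part 2, apply Theorem 2 along a sequence with $\gamma\omega/\log d\to\infty$. There $T$ is superpolynomial. ∎

### 5.2 Models Close to the Uniform Model

**Theorem 4.** For every $\eta\in(0,1/2)$ there are $c,C>0$ such that the following holds for large $d$ and $C\log d\le k\le d$. Put $T=\exp(c\sqrt{k\log d})$. In each of the two settings below, every $T$-bounded SQ algorithm has expected accuracy at most $1/k+1/T$ on some linear problem with $\boldsymbol x\sim\mathcal N(0,I_d)$.

1. Candidate sets follow Eq. (1), and every wrong label has $q_j(\boldsymbol x)\in\{\frac12-\eta,\frac12+\eta\}$.
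2. Candidate sets follow a certain fixed instance-independent model, which the algorithm knows. For every true label, this model is within total variation distance $\eta$ of the uniform model.

Appendix C.2 contains the proof. Feng et al. [3] score the match to their model by an entropy that is continuous in the probabilities $\Pr[j\in Y\mid y=i]$. In Theorem 4 this score is arbitrarily close to that of the uniform model. So no fixed tolerance on that score, or on total variation distance, guarantees efficient SQ learning.

### 5.3 Correlated Candidates

The logarithmic threshold relies on independence. With correlated candidates, any unbounded number of classes causes superpolynomial SQ complexity.

**Theorem 5.** For all $\gamma\in(0,1)$ and $c>0$ there are a constant $k$ and a known instance-independent model of ambiguity degree at most $\gamma$ with the following property. For large $d$, every $d^c$-bounded SQ algorithm has expected accuracy at most $1/k+d^{-c}$ on some linear problem with Gaussian instances.

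This is a short adaptation of the approach of [11], given in Appendix C.4.

With polynomially many classes we can rule out all efficient algorithms. We use the continuous learning with errors (CLWE) assumption.

**Assumption (CLWE).** Let $\alpha$ be any inverse polynomial in $d$, and let $\boldsymbol w$ be a uniformly random unit vector. Consider independent samples
$$\bigl(\boldsymbol u,\ 2\sqrt d\,\langle\boldsymbol w,\boldsymbol u\rangle+e \bmod 1\bigr),\qquad \boldsymbol u\sim\mathcal N(0,I_d),\quad e\sim\mathcal N(0,\alpha^2).$$
No polynomial-time algorithm distinguishes these, with non-negligible advantage, from samples whose second entry is uniform and independent of $\boldsymbol u$.

Bruna et al. [14] derive the hardness of CLWE from the quantum hardness of approximating worst-case lattice problems within polynomial factors. Tiegel [15] used CLWE for intersections of halfspaces.

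**Theorem 6.** Assume CLWE. For every $\epsilon\in(0,1)$ there are $k=\mathrm{poly}(d)$ and an explicit instance-independent model with $|Y|\le k^\epsilon$ and ambiguity degree at most $k^{-1+\epsilon}$ such that no polynomial-time algorithm attains expected accuracy $k^{-1+\epsilon}$ on all linear problems for all large $d$.

See Appendix D for the proof.

## 6 Conclusion

For independent flipping with constant $\gamma$, the clique number of the confusion graph decides whether PLL is tractable. Up to logarithmic size, a simple filter turns any efficient supervised learner into a consistent PLL method. Beyond it, efficient SQ learning fails for linear classifiers, even arbitrarily close to the uniform model.

The results have three limits. First, the negative half of Theorem 3 concerns SQ algorithms; our bound against all algorithms uses correlated candidates. Second, above the threshold a gap remains between $\exp(\Omega(\sqrt{\omega\log d}))$ and $e^{O(\omega)}\mathrm{poly}(d)$. Third, we do not decide whether a fixed number of classes with correlated candidates is learnable in polynomial time, with an exponent depending on that number.

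## Broader Impact

Candidate sets are sometimes proposed as a way to protect sensitive labels. Our lower bounds concern worst-case problems and are not privacy guarantees. Lemma 1 shows that even a large candidate set may reveal the true label exactly.

## Appendix A: Proofs for the Consistent Method

### A.1 Proof of Lemma 1

The event $Y=\{y\}$ has probability at least $(1-\gamma)^\Delta$, which is the second bound.

For the first, let $H$ be the complement of the graph that $G$ induces on the neighbors of $y$. Every independent set of $H$ has size at most $w:=\omega-1$. Put $S=Y\setminus\{y\}$ and $o_j=q_j/(1-q_j)$. The centers other than $y$ are exactly the isolated vertices of $H[S]$. Let $I$ be the set of these vertices. Let $R(S)$ be the set of vertices of $H$ that neither belong to $S\setminus I$ nor have an $H$-neighbor there.

Condition on $S\setminus I$, which determines $R(S)$. Then $I$ ranges over the independent subsets of $R(S)$, with probabilities proportional to $\prod_{j\in I}o_j$. The normalizing constant is at most $\prod_{j\in R(S)}(1+o_j)$. Jensen's inequality gives
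$$\Pr[I=\emptyset]\ge\exp\Bigl(-\mathbb E\sum_{j\in R(S)}\log(1+o_j)\Bigr).\tag{3}$$

Since $R(S)\cap S=I$, the terms with $j\in S$ sum to at most $w\log\frac1{1-\gamma}$. For the other terms use $\log(1+o_j)\le o_j$. Adding $j$ to a set multiplies its probability by $o_j$, so
$$\sum_j o_j\Pr[j\notin S,\ j\in R(S)]=\mathbb E\,\bigl|\{j\in S: j\in R(S\setminus\{j\})\}\bigr|.$$

Suppose that $j$ is counted on the right. Each $H$-neighbor of $j$ in $S$ is then isolated in $H[S\setminus\{j\}]$. Hence the component of $j$ in $H[S]$ is a star centered at $j$, possibly with no leaves. A component contains at most two such vertices. There are at most $w$ components, because one vertex from each forms an independent set.

The expectation in Eq. (3) is therefore at most $w\log\frac1{1-\gamma}+2w$. ∎

### A.2 Proof of Theorem 1

Let $\beta(\boldsymbol x)\ge\beta$ be the probability of keeping $\boldsymbol x$. The kept examples are independent and correctly labeled. Their instance distribution has density $\beta(\boldsymbol x)/\mathbb E\beta(\boldsymbol x)\ge\beta$ relative to the original one. Error $\beta\epsilon$ on it thus implies error at most $\epsilon$ on the original distribution.

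By the Chernoff bound, at least $m(\beta\epsilon,\delta/2)$ examples are kept, except with probability $\delta/2$. This proves the sample bound.

An expectation over kept examples is a ratio $A/B$ of two PLL expectations, with $|A|\le B$ and $B\ge\beta$. Errors of $\beta\tau/4$ in $A$ and $B$ change this ratio by at most $(\beta\tau/2)/(3\beta/4)\le\tau$. ∎

## Appendix B: Proof of Lemma 2

In this appendix $C$ denotes absolute constants. We take $c_0\le1/8$, so $8D\le n$. Put
$$\xi_j=\mathbb I[j\in Z]/p-1,\qquad \Xi=\mathrm{diag}(\xi).$$
Under $P_0$ the $\xi_j$ are independent, centered, and bounded by $1/p$.

**Step 1: A small random operator.** The Fejér kernel
$$F_m(t)=\sum_{|j|<m}(1-|j|/m)e^{\mathrm ijt}$$
satisfies $0\le F_m(t)\le\min\{m,\pi^2/(mt^2)\}$ on $[-\pi,\pi]$. The de la Vallée Poussin kernel $V_m=2F_{2m}-F_m$ has Fourier coefficient $1$ for $|j|\le m$ and $0$ for $|j|\ge2m$.

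Let $K$ and $K'$ be the convolution operators on $\mathbb Z_n$ with kernels $n^{-1}V_D(2\pi y/n)$ and $n^{-1}V_{2D}(2\pi y/n)$. Since $8D\le n$,
$$\Pi K=\Pi,\qquad K'K=K,\qquad K'\mathbf 1=\mathbf 1.\tag{4}$$

Both kernels are bounded in absolute value by $C(D/n)\kappa(y)$, where $\kappa(y)=(1+D|y|/n)^{-2}$ and $|y|$ is the cyclic distance to zero. We have
$$\sum_y\kappa(y)\le \frac{3n}D,\qquad \sum_j\kappa(y-j)^2\kappa(j-b)^2\le \frac{Cn}D\,\kappa(y-b)^2.\tag{5}$$
For the second inequality, one of $|y-j|$ and $|j-b|$ is at least $|y-b|/2$. The corresponding value of $\kappa$ is at most $4\kappa(y-b)$, and the other factor is summed using the first inequality.

Define $A=K\Xi K'$, and let $\|A\|$ be its largest absolute row sum. Each entry of $A$ is a linear form in $\xi$. The Hoeffding moment bound for bounded independent variables, together with Eq. (5), gives
$$\|A_{yb}\|_{L^{2J}}\le Cp^{-1}\sqrt J\,(D/n)^{3/2}\kappa(y-b).$$
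Sum over $b$. Taking the maximum over $y$ costs a factor $n^{1/(2J)}\le\sqrt e$. For small enough $c_0$ we obtain
$$\alpha:=\bigl(\mathbb E\|A\|^{2J}\bigr)^{1/(2J)}\le \frac Cp\sqrt{\frac{JD}n}\le\frac{p\eta}{16}.\tag{6}$$

**Step 2: Balancing the candidate sets.** Define the vectors
$$v=\sum_{r=0}^{J-1}(-A)^r\mathbf 1,\qquad g(\cdot,Z)=(I+\Xi)v.$$
Thus $g(y,Z)=\mathbb I[y\in Z]\,v_y/p$. Eq. (4) gives $K'v=v$, and therefore
$$\Pi g=\Pi(I+A)v=\mathbf 1-\Pi(-A)^J\mathbf 1.$$
Every entry of $A^r\mathbf 1$ is at most $\|A\|^r$ in absolute value. By Eq. (6),
$$\|g\|_2\le\frac1p\sum_{r\ge0}\alpha^r\le\frac2p,\qquad \|\Pi g-1\|_2\le\alpha^J,\qquad \Bigl\|g-\frac{\mathbb I[y\in Z]}p\Bigr\|_1\le\frac{2\alpha}p\le\frac\eta8.$$
These imply the first three bounds of Eq. (2).

**Step 3: A signed mixture of flipping laws.** Fix $y$ and condition on $y\in Z$. For $1\le r<J$, the entry $((-A)^r\mathbf 1)_y$ is a polynomial of degree at most $r$ in $(\xi_j)_{j\ne y}$. Each variable takes two values, so the entry equals a multilinear polynomial $u_r$ of degree at most $r$.

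Let $\sigma$ be uniform on $\{\pm1\}^{\mathbb Z_n\setminus\{y\}}$. Put $t_*=(1-p)/\eta\in[1,1/\eta]$ and
$$w_y(\sigma)=1+\sum_{r=1}^{J-1}u_r(t_*\sigma).$$
Flipping with probabilities $p+\eta\sigma_j$ has likelihood ratio $\prod_{j\ne y}(1+\sigma_j\xi_j/t_*)$ relative to flipping with probability $p$. The monomials in $\sigma$ are orthonormal, so
$$\mathbb E_\sigma\Bigl[w_y(\sigma)\prod_{j\ne y}(1+\sigma_j\xi_j/t_*)\Bigr]=1+\sum_{r=1}^{J-1}u_r(\xi)=v_y.\tag{7}$$
Hence $g$ is exactly the density produced by the experiment in the lemma if $\nu_y$ is replaced by the signed density $w_y$.

**Step 4: The negative mass is exponentially small.** Fix $1\le r<J$ and put $q=J/r$. Conditioning on $y\in Z$ multiplies expectations of nonnegative variables by at most $1/p$. So Eq. (6) gives $\|u_r(\xi)\|_{L^q}\le\alpha^r/p$.

For $|t|\le1$, flip each $j\ne y$ with probability $p(1+t\sigma_j)$. Averaged over $\sigma$, these flips are independent with probability $p$. Multilinearity gives $\mathbb E[u_r(\xi)\mid\sigma]=u_r(t\sigma)$. By Jensen's inequality,
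$$\|u_r(t\sigma)\|_{L^q}\le\alpha^r/p\qquad(|t|\le1).$$

A real polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2t)^r$ at every $t\ge1$. This follows from the extremal property of Chebyshev polynomials. Applying linear functionals extends it to polynomials with values in $L^q$. Consequently
$$\|u_r(t_*\sigma)\|_{L^q}\le(2\alpha/\eta)^r/p\le8^{-r}.$$
Since $(|x|-s)_+\le|x|^q/s^{q-1}$ and $rq=J$,
$$\mathbb E\bigl(|u_r(t_*\sigma)|-2^{-r}\bigr)_+\le2^{r(q-1)}8^{-rq}=2^{-r}4^{-J}.$$
The negative part of $w_y$ satisfies $w_y^-\le\sum_{r}(|u_r(t_*\sigma)|-2^{-r})_+$. Thus $\mathbb Ew_y^-\le4^{-J}$.

**Step 5: Normalization.** By Eq. (7), $\mathbb Ew_y=\mathbb E_{Z\sim P_0}g(y,Z)$. Cyclic symmetry makes this independent of $y$. It therefore equals the mean of $\Pi g$, and so $|\mathbb Ew_y-1|\le4^{-J}$.

Let $\nu_y$ have density $w_y^+/\mathbb Ew_y^+$. The $L^1$ distance of this density from $w_y$ is at most
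$$|1-\mathbb Ew_y^+|+\mathbb Ew_y^-\le|1-\mathbb Ew_y|+2\,\mathbb Ew_y^-\le3\cdot4^{-J}.$$
Generating $Z$ from $\sigma$ cannot increase $L^1$ distance. This proves the last bound of Eq. (2). ∎

## Appendix C: Proofs of the SQ Lower Bounds

### C.1 Hiding a Plane

This subsection is a self-contained form of the method of [13].

A *planar design* uses $\ell\ge3$ of the labels and assigns them disjoint arcs of equal length on the unit circle. Draw $y$ uniformly from these labels. Given $y$, independently draw an angle $\theta$ uniformly from its arc and a set $Y$ from a law $Q(\cdot\mid y)$.

The design is *$(D,\varepsilon,\chi)$-flat* if there is a law $Q_0$ on sets such that the density of $(\theta,Y)$ relative to $\mathrm{uniform}\otimes Q_0$ equals $1+f_1+f_2$, where
$$\|f_1\|_1\le\varepsilon,\qquad\|f_2\|_2^2\le\chi,\qquad\int f_2(\theta,Y)e^{\mathrm ij\theta}\,\mathrm d\theta=0\quad\text{for all }Y\text{ and }|j|\le D.$$

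Let $V\in\mathbb R^{2\times d}$ have orthonormal rows. Generate $\boldsymbol x$ as a standard Gaussian vector, except that the angle of $V\boldsymbol x$ is the $\theta$ of the design. This is a linear problem. Indeed, take $\boldsymbol w_y=V^\top\boldsymbol m_y$, where $\boldsymbol m_y$ is the midpoint of the arc of $y$, and give unused labels weight zero. An interior point of an arc is closer to its own midpoint than to any other, and the angle between them is at most $\pi/3$.

**Lemma 3.** Take a $(D,\varepsilon,\chi)$-flat design with $\chi>0$ and $4\varepsilon\le1/T$. Put $m=D+1$ and $\zeta=\chi(4m/d)^{m/2}$. For every $T$-bounded SQ algorithm there is a $V$ on which its expected accuracy is at most
$$1/\ell+5T^3\zeta.$$
Suppose also that each $Q(\cdot\mid y)$ is a mixture of independent flipping laws. Then the same bound holds for some process of the form (1) that uses one of these laws at each $\boldsymbol x$.

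*Proof.* Let $\mathbb E_0$ and inner products refer to $\mathcal N(0,I_d)\otimes Q_0$. Put $F_V(\boldsymbol x,Y)=f_2(\mathrm{angle}(V\boldsymbol x),Y)$. The true expectation of a query $\phi$ differs from $\mathbb E_0\phi$ by at most $\varepsilon+|\langle\phi,F_V\rangle|$.

For fixed $Y$, the function $\boldsymbol z\mapsto f_2(\mathrm{angle}(\boldsymbol z),Y)$ on the Gaussian plane is orthogonal to all polynomials of degree at most $D$. The Ornstein–Uhlenbeck operator with correlation $\rho$ therefore shrinks its norm by a factor $\rho^m$ or more.

Let $\rho=\|VV'^\top\|_{\mathrm{op}}>0$. The pair $(V\boldsymbol x,V'\boldsymbol x)$ has the law of $(\rho\boldsymbol z+\sqrt{1-\rho^2}\,\boldsymbol z'',\boldsymbol z')$. Here $\boldsymbol z,\boldsymbol z'$ are standard Gaussians with cross-covariance $VV'^\top/\rho$, and $\boldsymbol z''$ is an independent standard Gaussian. By Cauchy–Schwarz,
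$$|\langle F_V,F_{V'}\rangle|\le\chi\|VV'^\top\|_{\mathrm{op}}^m.$$
This also holds for $\rho=0$, by independence.

Now draw $V$ and $V'$ independently and uniformly. Each of the four entries of $VV'^\top$ is distributed as a coordinate of a random unit vector. Its $2m$-th moment is at most $(2m-1)!!/d^m\le(m/d)^m$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\langle F_V,F_{V'}\rangle^2\le\zeta^2$.

The left side is the squared Hilbert–Schmidt norm of $\mathbb E[F_V\otimes F_V]$. Thus $\mathbb E_V\langle\phi,F_V\rangle^2\le\zeta$ for each fixed query, and
$$\Pr_V\bigl[|\langle\phi,F_V\rangle|>1/(2T)\bigr]\le4T^2\zeta.\tag{8}$$

For the second assertion, split the range of $\|\boldsymbol x\|$ into $L\ge16/\zeta$ equally likely intervals. The norm is independent of $y$. For each pair of a label and an interval, independently draw one component of $Q(\cdot\mid y)$, and use it for all instances in that pair. Every outcome is a process of the form (1).

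Given $V$, the expectation of $\phi$ is now an average of $\ell L$ independent variables in $[-1,1]$. Its mean is the expectation under the mixture. By Chebyshev's inequality, it deviates by more than $1/(4T)$ with probability at most $16T^2/L\le T^2\zeta$.

In both settings, then, $\mathbb E_0\phi$ is a valid answer to a fixed query except with probability $5T^2\zeta$. Let the oracle give this answer whenever it is valid.

Fix the algorithm's random seed. The answers $\mathbb E_0\phi$ determine at most $T$ queries and an output $h$, none of which depends on the random problem. The actual run agrees with this one except with probability $5T^3\zeta$. Averaged over $V$, the instance is standard Gaussian and independent of $y$, so $h$ has mean accuracy at most $1/\ell$. Average over the seed and choose a problem that is no better than average. ∎

**Parameters.** The next two proofs apply Lemma 2 with $C'\log d\le n\le d$, for a large constant $C'$. Set
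$$\Lambda=\sqrt{n\log d},\qquad D=\bigl\lfloor\sqrt{n/\log d}\bigr\rfloor,\qquad J=\lfloor c_0p^4\eta^2\Lambda\rfloor.$$
Then $DJ\le c_0p^4\eta^2n$. Also $J\ge\log n$ for large $C'$, since $\Lambda\ge\sqrt{C'}\log d$. For large $d$, the number $m=D+1$ satisfies $4m/d\le d^{-2/5}$, so
$$(4m/d)^{m/2}\le d^{-m/5}\le e^{-\Lambda/5}.\tag{9}$$

### C.2 Proof of Theorem 4

Take $n=k$ and $p=1/2$. Give label $y$ the arc of length $2\pi/n$ centered at $2\pi y/n$, and let $Y=Z$ as in Lemma 2. The angle is uniform, so $\boldsymbol x$ is standard Gaussian.

Let $F(\theta,Z)=g(y,Z)$ on the arc of $y$, and let $F_{\le D}$ be its part with frequencies $|j|\le D$. The $j$-th Fourier coefficient of $F$ is that of $g$ times $\sin(\pi j/n)/(\pi j/n)$, read as $1$ at $j=0$. Hence $\|F_{\le D}-1\|_2\le4^{-J}$.

With $f_2=F-F_{\le D}$, Eq. (2) shows that the design is $(D,4^{1-J},16)$-flat. For $T=e^{c\Lambda}$ with small $c$, we have $4\varepsilon\le1/T$, and Eq. (9) gives $5T^3\zeta\le1/T$. Lemma 3 now gives the accuracy bound in both settings.

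It remains to compare the model with the uniform one. By Eq. (2) and cyclic symmetry, each $Q(\cdot\mid y)$ is within $L^1$ distance $\eta/8+3\cdot4^{-J}$ of flipping with probability $1/2$. The latter is within total variation distance $2^{1-k}$ of the uniform model. The total is below $\eta$ for large $d$. ∎

### C.3 Proof of Theorem 2

To allow small $\gamma$, we make a block of labels act as one label of Lemma 2. Put
$$B=\lceil1/\gamma\rceil,\qquad n=\lfloor\omega/B\rfloor,\qquad p=\eta=\tfrac12\bigl(1-(1-\gamma)^B\bigr)\in[0.3,0.5].$$
Then $\gamma\omega/4\le n\le\gamma\omega$ and $nB\ge\omega/2$. Choose $n$ disjoint blocks of $B$ labels from a maximum clique, indexed by $\mathbb Z_n$.

**The generation process.** Draw $(b,Z)$ from the experiment of Lemma 2. For each $i\in Z$, draw a subset $Y_i$ of block $i$ by flipping at rate $\gamma$, conditioned on being nonempty. Let $Y=\bigcup_{i\in Z}Y_i$, and choose $y$ uniformly from $Y_b$. By symmetry, $y$ is uniform over the $nB$ labels.

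We check that, given $y$, this is a mixture of flipping laws with rates at most $\gamma$. Condition also on $\sigma$, which makes the blocks independent. A block $i\ne b$ is empty if $\sigma_i=-1$. If $\sigma_i=1$, it is nonempty with probability $2p$, so it follows independent flipping at rate $\gamma$.

In block $b$, a set $S\ni y$ has probability proportional to
$$\frac{\gamma^{|S|-1}(1-\gamma)^{B-|S|}}{|S|}=\int_0^1(u\gamma)^{|S|-1}(1-\gamma)^{B-|S|}\,\mathrm du.$$
Up to a factor independent of $S$, the integrand is the law of flipping at rate $u\gamma/(1-\gamma+u\gamma)\le\gamma$. This proves the claim.

**The arcs.** Put $\delta=e^{-\Lambda/20}$. Give block $b$ the arc of length $2\pi\delta/n$ centered at $2\pi b/n$, and divide it equally among the labels of the block. Let $Q_0$ be the law of $Y$ when $Z\sim P_0$ and the blocks in $Z$ are filled as above. Note that $Y$ determines $Z$.

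If $(b,Z)$ had the signed density $g$, then $(\theta,Y)$ would have density
$$F(\theta,Y)=\frac1n\sum_{b\in Z}g(b,Z)\,\varphi_{b,Y}(\theta).$$
Here $\varphi_{b,Y}\le nB/\delta$ is the uniform probability density on the arcs of the labels in $Y_b$. By Eq. (2), the true density is within $3\cdot4^{-J}$ of $F$ in $L^1$. The summands have disjoint supports, so
$$\|F\|_2^2\le(B/\delta)\|g\|_2^2\le4B/(p^2\delta).$$

On the arc of block $b$, we have $|e^{\mathrm ij\theta}-e^{2\pi\mathrm ijb/n}|\le\pi D\delta/n\le\delta$ for $|j|\le D$. The $j$-th Fourier coefficients of $F(\cdot,Y)$ and $g(\cdot,Z)$ therefore differ by at most $\delta n^{-1}\sum_b|g(b,Z)|$. Parseval's identity gives
$$\|F_{\le D}-1\|_2\le4^{-J}+2\delta\sqrt{2D+1}/p.$$

If $C$ is large in terms of $a$, then $B\le d^a\le e^{\Lambda/20}$ and $\sqrt{2D+1}\le e^{\Lambda/40}$. With $f_2=F-F_{\le D}$, the design is flat with $\varepsilon=e^{-\Omega(\Lambda)}$ and $\chi=O(e^{\Lambda/10})$. Eq. (9) gives $\zeta=O(e^{-\Lambda/10})$.

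Since $\Lambda\ge\frac12\sqrt{\gamma\omega\log d}$, Lemma 3 applies for small enough $c$. It bounds the expected accuracy by $1/(nB)+1/T\le2/\omega+1/T$. ∎

### C.4 Proof of Theorem 5

Put $D=\lceil8c\rceil$ and $M=\lceil1/\gamma\rceil$. Choose distinct primes $p_1,\dots,p_M>D$, and let $k=\prod_ip_i$. Let $H_i$ be the subgroup of $\mathbb Z_k$ of order $p_i$. Generate $Y=y+H_i$ with $i$ uniform. A nonzero element lies in at most one $H_i$, so the ambiguity degree is $1/M\le\gamma$.

Use $k$ equal consecutive arcs covering the circle, and let $Q_0$ be the marginal law of $Y$. Given a coset of $H_i$, the density of $\theta$ is bounded by $k$ and invariant under rotation by $2\pi/p_i$. Its Fourier coefficients thus vanish for $1\le|j|\le D$.

The design is therefore $(D,0,k)$-flat. Apply Lemma 3 with $T=d^c$. Since $(D+1)/2>4c$, we have $5T^3\zeta\le d^{-c}$ for large $d$. ∎

## Appendix D: Proof of Theorem 6

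We work in dimension $d+1$, with a constant last coordinate.

**The model.** Put $P=d^{\lceil4/\epsilon\rceil}$. The labels are the integers in $[-2dP,2dP]$, so $k=4dP+1$. Given $y$, draw $m$ uniformly from $\{P,\dots,P+\lfloor P/d\rfloor\}$. Let $Y$ consist of the labels congruent to $y$ modulo $m$.

Then $|Y|\le4d+1$. A nonzero difference of labels has at most $4d$ divisors in the range of $m$, because each cofactor is at most $4d$. The ambiguity degree is thus at most $4d^2/P$. For large $d$,
$$4d+1\le k^\epsilon,\qquad 4d^2/P\le k^{-1+\epsilon}.\tag{10}$$

**The problem.** For a unit vector $\boldsymbol w$, let $t=2\sqrt d\,P\langle\boldsymbol w,\boldsymbol x\rangle$, and let $y(\boldsymbol x)$ be the label nearest to $t$. This label maximizes $jt-j^2/2$, so the problem is linear.

To generate an instance, draw $\boldsymbol x\sim\mathcal N(0,I_d)$ and $e'\sim\mathcal N(0,d^{-2})$ independently. Condition on $t+e'$ lying within $1/4$ of an integer. This event has probability at least $1/3$ for large $d$.

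**The reduction.** Use CLWE samples $(\boldsymbol u,b)$ with $\alpha=1/(2dP)$. Produce one PLL example as follows.

1. Draw $m$ as above and put $\lambda=m/P\in[1,1+1/d]$.
2. Take a fresh sample and set $\boldsymbol x=\lambda\boldsymbol u$. Accept it with probability $\exp(-(1-\lambda^{-2})\|\boldsymbol x\|^2/2)$. Repeat with the same $m$ until a sample is accepted.
3. Put $b'=mb+e''\bmod m$, where $e''\sim\mathcal N(0,d^{-2}-m^2\alpha^2)$.
4. If $b'$ is within $1/4$ of an integer $r$, output $\boldsymbol x$ and the set of labels congruent to $r$ modulo $m$. Otherwise return to step 1.

Step 2 accepts with probability $\lambda^{-d}\ge1/e$. Its output $\boldsymbol x$ is standard Gaussian and independent of $m$. Capping both loops at $d$ rounds changes the output with exponentially small probability.

On CLWE samples, $b'=t+e'\bmod m$, where $e'\sim\mathcal N(0,d^{-2})$ is independent of $(\boldsymbol x,m)$. The event in step 4 does not depend on $m$. So $\boldsymbol x$ has the required law, and $m$ remains uniform and independent of it.

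Moreover, $r\equiv y(\boldsymbol x)\pmod m$ unless $|e'|\ge1/4$ or $|\langle\boldsymbol w,\boldsymbol x\rangle|>\sqrt d$. These events have probability $e^{-\Omega(d)}$. Each output is therefore within total variation distance $e^{-\Omega(d)}$ of an example from the stated problem.

If instead $b$ is uniform and independent of $\boldsymbol u$, then $r$ is uniform modulo $m$ given $(\boldsymbol x,m)$. Every fixed classifier $h$ then has $\Pr[h(\boldsymbol x)\in Y]\le1/P$.

Suppose that a polynomial-time learner has expected accuracy at least $k^{-1+\epsilon}$. Train it on the outputs of the reduction, and test whether $h(\boldsymbol x)\in Y$ on one fresh output. By Eq. (10), the test passes with probability at least $4d^2/P-e^{-\Omega(d)}$ on CLWE samples. It passes with probability at most $1/P$ on uniform samples. This advantage is inverse polynomial, which contradicts the assumption. ∎
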